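# Exact Robust Instability Analysis under Slowly Varying Perturbations with Application to Neuronal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a stable, arbitrarily slowly time-varying linear perturbation must be to stabilize an unstable linear plant. The plant is strictly proper, has any finite order, and has no imaginary poles. The perturbation is either one full block or block diagonal over a strongly connected network. We prove that the resulting radius is finite. It equals the supremum of the norm bounds under which a fixed number of unstable closed-loop poles stay strictly to the right of all the others for every time-invariant perturbation. This test needs only blocks of order at most four, and scalar blocks can be taken all-pass of order at most three. For SISO plants with rational coefficients, the radius is therefore computable exactly in polynomial time. It is a lower bound on the time-invariant robust instability radius, and can be finite when the latter is infinite. We obtain it in closed form for the FitzHugh-Nagumo model with the equilibrium held fixed.

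## I. Introduction

Many biological oscillators work because an equilibrium is unstable. Their models are inaccurate, so one wants to know how much unmodeled dynamics the instability can survive. Hara, Iwasaki, and Hori [1] measured this by the robust instability radius (RIR) $\rho_*$, the infimal norm of a stable linear time-invariant (LTI) perturbation that stabilizes the linearized plant. This is a minimum-norm version of strong stabilization [2]. The reciprocal of the peak gain is a lower bound [3], and [1] found the exact value for classes of second order systems.

Exact values have since been obtained for single-input-single-output (SISO) plants with one or two unstable poles under phase change rate conditions [4], [5], and for certain cyclic and low-rank networks [6], [7]. These results identify cases in which a small-gain bound is tight. They do not give the margin of a general plant.

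They also assume that the neglected dynamics are exactly time invariant, which a living cell is not. For robust stability against one block, this assumption is harmless, since time variation does not change the radius. For structured uncertainty, Poolla and Tikku [8] showed that allowing arbitrarily slow variation leads to an exact and tractable stability test. We ask what slow variation does to robust instability.

We define the RIR $\rho_s$ against arbitrarily slowly varying perturbations. For strictly proper plants without imaginary poles, and with strongly connected uncertainty channels, we prove the following.

1. The radius $\rho_s$ is determined by the gaps between the real parts of the closed-loop poles under LTI perturbations (Theorem 1). The order, the number of unstable poles, and the number and sizes of the blocks are arbitrary.
2. The gaps need only be tested on blocks of order at most four, or on all-pass functions of order at most three for scalar blocks (Theorem 2). For SISO plants with rational coefficients, this gives a polynomial-time algorithm (Corollary 1).
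3. The same radius governs the equilibrium of a nonlinear plant with additive input, when the perturbation acts on deviations from that equilibrium (Theorem 3).

The examples of [1] already have $\rho_s<\rho_*$, including cases with $\rho_*=\infty$. Thus the LTI radius can certify an instability that an arbitrarily slow variation destroys.

Several ideas are borrowed. That slow variation preserves a spectral splitting is classical for ordinary differential equations [9], [10]. Our converse follows the principle that, without a splitting, small perturbations can exchange growth rates [11], [12], [13]. Periodic controllers are known to remove obstructions to strong stabilization [14] and to decentralized stabilization [15], and signaling through the plant comes from decentralized control. The use of all-pass perturbations comes from [1]. What is new here is the exact norm threshold for dynamic perturbations of unrestricted order, and its reduction to a fixed order.

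**Notation:** The open right (left) half plane is the ORHP (OLHP). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for induced norms, including the $H_\infty$ norm. The delay by $\tau$ on $L_2[0,\infty)$ is $S_\tau$. The order of a rational matrix is its McMillan degree.

## II. Robust Instability Radius under Slow Variation

Consider the real feedback system

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad u=\Delta y,\tag{1}$$

with $x(t)\in\mathbb R^n$ and $G(s):=C(sI-A)^{-1}B$. The signals are divided into $q$ channels $(u_i,y_i)$ of arbitrary dimensions, and $G_{il}$ is the transfer matrix from $u_l$ to $y_i$. We assume throughout:

- **(A1)** $(A,B,C)$ is minimal, and $A$ has $n_u\ge1$ eigenvalues in the ORHP and none on the imaginary axis.
- **(A2)** The graph on the channels with an edge $l\to i$ whenever $G_{il}\not\equiv0$ is strongly connected.

Condition (A2) is automatic for one block.

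Let $\mathbb D$ be the set of real, bounded, causal, linear operators $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_q)$ on $L_2[0,\infty)$. Causality extends them to locally square integrable signals, and (1) has a unique solution for each $x(0)$. We say that $\Delta$ *stabilizes* (1) if $x\in L_2$ for every $x(0)$.

We measure time variation by the continuous-time form of the rate in [8]:

$$\nu(\Delta):=\sup_{\tau>0}\|S_\tau\Delta-\Delta S_\tau\|/\tau .$$

The *RIR under slow variation* is

$$\rho_s:=\lim_{\nu\downarrow0}\ \inf\{\|\Delta\|:\ \Delta\in\mathbb D \text{ stabilizes (1)},\ \nu(\Delta)\le\nu\}.\tag{2}$$

The limit exists by monotonicity. The LTI radius $\rho_*$ is the infimum over stable rational block-diagonal perturbations, so $\rho_s\le\rho_*$.

## III. Preliminaries

### A. Gap Radii and Their Bounds

The time-invariant members of $\mathbb D$ are the real block-diagonal $H_\infty$ functions $\delta(s)$. Denote this set by $\mathbb H$ and its closed ball of radius $\rho$ by $\mathbb H_\rho$. The ball is compact under locally uniform convergence in the ORHP. Put

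$$T_\delta(s):=sI-A-B\delta(s)C,\qquad \chi_\delta(s):=\det T_\delta(s).$$

The ORHP roots of $\chi_\delta$ satisfy $|s|\le\|A\|+\|B\|\|\delta\|\|C\|$, so only finitely many have real part above any given positive number. List their real parts with multiplicity as

$$r_1(\delta)\ge r_2(\delta)\ge\cdots,$$

and continue the list with zeros if it ends. Define the $k$th *gap*, the $k$th *gap radius*, and the largest gap radius by

$$\Gamma_k:=r_k-r_{k+1},\qquad \rho_k:=\inf\{\|\delta\|:\delta\in\mathbb H,\ \Gamma_k(\delta)=0\},\qquad \varrho_g:=\max_{1\le k\le n_u}\rho_k .\tag{3}$$

The $k$th gap closes when the $k$th and $(k+1)$st roots have the same real part, or when fewer than $k$ roots remain in the ORHP.

**Proposition 1.** *Each $r_k$ is continuous on $\mathbb H_\rho$, and the infimum defining $\rho_k$ is attained if it is finite. If $r_{k+1}(0)<\sigma<r_k(0)$, then*

$$\rho_k\ge 1/\sup_{\omega}\|G(\sigma+j\omega)\|.\tag{4}$$

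*In particular, $\rho_{n_u}\ge\varrho_p:=1/\|G\|_{L_\infty}$.*

*Proof:* Continuity follows from Hurwitz's theorem and the uniform bound on the roots. Attainment follows from compactness of the balls. If $\|\delta\|$ is below the right side of (4), then

$$\chi_{\tau\delta}=\det(sI-A)\det(I-\tau\delta G)$$

has no root on $\Re s=\sigma$ for $\tau\in[0,1]$. Hence $r_{k+1}(\delta)<\sigma<r_k(\delta)$ by continuity. The last claim follows by letting $\sigma\downarrow0$. $\square$

When $\Gamma_k(\delta)>0$, each ORHP root $s$ is either *leading*, meaning $\Re s\ge r_k(\delta)$, or *trailing*, meaning $\Re s\le r_{k+1}(\delta)$. Exactly $k$ roots are leading. Continuity gives the following rule.

**(R)** Along a continuous family of pairs $(\delta,s)$ with $\chi_\delta(s)=0$, $\Re s>0$, and $\Gamma_k(\delta)>0$, the root does not change its type.

**Proposition 2.** *Every $\rho_k$ is finite.*

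*Proof:* Take a shortest directed cycle in the graph of (A2), counting a self-loop as a cycle. There are no other edges among its channels. Select a nonzero entry of $G$ for each edge of the cycle, and let $g$ be the product of these entries.

In each block on the cycle, connect the selected output to the selected input. Use gain $1$ in all these blocks but one, and a stable rational function $\phi$ in the remaining one. Set all other entries of $\delta$ to zero. With $d(s):=\det(sI-A)$,

$$\chi_\delta=d-\phi\,dg,$$

where $dg$ is a nonzero polynomial.

Suppose that $\Gamma_k>0$ for every $\phi$. The set

$$\Omega:=\{s:\Re s>0,\ \Im s>0,\ (dg)(s)\ne0\}$$

is connected. Each point of $\Omega$ is a root for a unique real function of the form $\phi(s)=\phi_0+\phi_1/(s+1)$, which depends continuously on the point. Also, the functions $\phi$ having a given root form a convex set. By (R), all roots in $\Omega$ have the same type, whatever $\phi$ is. We can place $k+1$ roots in $\Omega$ by interpolation, so this type is trailing.

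A rightmost eigenvalue $s_0$ of $A$ is leading for $\phi=0$. By (R), it is leading for every $\phi$ with $\phi(s_0)=0$. Choose such a $\phi$ that also places a root in $\Omega$ to the right of $s_0$. That root is leading, a contradiction. $\square$

### B. Illustrative Examples

The test family of [1] is

$$G(s)=\frac{2(s-z)}{s^2-s+2(z-1)} .$$

For $-1/2\le z<1$ we have $n_u=1$. By [1], $\rho_*=1-1/z\ge3$ if $z<0$, while $\rho_*=\infty$ if $z\ge0$ because the parity interlacing property fails. Now take

$$\delta(s)=b\,\frac{s-a}{s+a},\qquad a=\frac{1+\sqrt{17}}2,\qquad b=1+\frac a2<2.29 .$$

Since $a^2=a+4$, the characteristic polynomial is

$$(s-1)(s^2-2s+2a+a^2z).$$

We have $2a+a^2z>1$ on this range, so all three roots have real part $1$. Hence $\varrho_g<2.29$ throughout the range.

The value $z=1.1$ is case (c) of [1], where $\rho_*$ was left undetermined. Here $n_u=2$ and $\varrho_p=1/11$. A constant $\delta$ gives the polynomial

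$$s^2-(1+2\delta)s+0.2+2.2\delta .$$

The choice $\delta=(6-\sqrt{31})/10\approx0.043$ produces a double root and closes the first gap. The choice $\delta=-1/11$ closes the second. Proposition 1 then gives $\varrho_g=1/11$.

None of these LTI perturbations stabilizes the plant. Nevertheless, the next section shows that $\varrho_g$ is exactly the stabilization threshold under slow variation.

## IV. Exact RIR Analysis

### A. Idea: Passing the State through the Gaps

Suppose the state lies in the mode with the $k$th largest growth rate. Move the perturbation slowly to a value at which the $k$th gap closes. Two modes then grow at the same rate, and an arbitrarily weak coupling can transfer the state from one to the other. After repeated transfers, the state lies in a decaying mode.

Different gaps may be closed at different times by different perturbations. This suggests that the cost of stabilization is the largest of the individual gap radii.

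**Theorem 1.** *Under (A1) and (A2),*

$$\boxed{\ \rho_s=\varrho_g=\max_{1\le k\le n_u}\rho_k<\infty .\ }$$

*More precisely:*

*(i) If $0\le\rho<\varrho_g$, there are $\nu,\sigma_0>0$ with the following property. For each $\Delta\in\mathbb D$ with $\|\Delta\|\le\rho$ and $\nu(\Delta)\le\nu$, there is an initial state for which $e^{-\sigma_0t}x(t)$ does not tend to zero. The same initial state works when $A$ and $C$ are replaced by any measurable functions of time that stay within distance $\nu$ of them.*

*(ii) If $\rho>\varrho_g$, then for every $\nu>0$ there is a block-diagonal, exponentially stable state-space system $\Delta$ with smooth periodic coefficients such that $\|\Delta\|<\rho$, $\nu(\Delta)\le\nu$, and the closed loop is exponentially stable. Its order and a bound on its coefficients are independent of $\nu$. The derivatives of its coefficients are bounded by $\nu$. Freezing the coefficients at any time gives a stable LTI perturbation of norm less than $\rho$.*

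The two parts are proved in Appendices A and B. They imply the formula because an $L_2$ solution of (1) is bounded. Finiteness is Proposition 2.

We therefore have

$$\varrho_p\le\rho_s\le\rho_* .\tag{5}$$

Section III-B shows that neither the parity interlacing obstruction nor the static gain bound of [1, Prop. 2] survives slow variation. When $\rho_s<\rho<\rho_*$, part (ii) gives an exponentially stable loop none of whose frozen loops is asymptotically stable. The period may grow as $\nu\to0$, and the coefficients may contain ripples of small amplitude, as a bound on their derivatives permits.

### B. Reduction to Low-Order Perturbations

Definition (3) still ranges over an infinite-dimensional ball. However, a gap involves only two roots and their conjugates, and rule (R) lets us discard the other roots. We need two standard interpolation facts.

**Lemma 1.** *Let $\delta$ be a real $H_\infty$ matrix function with $\|\delta\|<\rho$. Take at most four distinct points $s_l$ in the ORHP and vectors $y_l$, with the set of pairs $(s_l,y_l)$ closed under conjugation. There is a stable real rational $\tilde\delta$ of order at most four such that $\|\tilde\delta\|<\rho$ and $\tilde\delta(s_l)y_l=\delta(s_l)y_l$ for all $l$. If $\delta$ is scalar, we can take*

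$$\tilde\delta(s)=b\,\frac{p(-s)}{p(s)},\qquad b\in\mathbb R,\quad p\text{ real, monic, and Hurwitz},\quad \deg p\le3 .\tag{6}$$

*Proof:* By Pick's theorem [16, Ch. I], the scalar interpolant of least norm at $L$ distinct points is unique and is a constant times a Blaschke product of degree at most $L-1$. Uniqueness makes it real, which gives (6).

In the matrix case, drop the conditions with $y_l=0$. If none remain, take $\tilde\delta=0$. Otherwise, write the real combinations of the signals $y_le^{s_lt}$ as $Ye^{\Lambda t}\xi_0$, where $(Y,\Lambda)$ is a real observable pair of order at most four. Write their images under $\delta$ as $Ue^{\Lambda t}\xi_0$.

For $\|\delta\|<\rho'<\rho$, causality gives

$$E:=\int_{-\infty}^0e^{\Lambda^{\mathsf T}t}(\rho'^2Y^{\mathsf T}Y-U^{\mathsf T}U)e^{\Lambda t}\,dt\succ0 .$$

Define $\tilde\delta$ by

$$\dot\xi=\Lambda\xi+\rho'^2E^{-1}Y^{\mathsf T}(y-Y\xi),\qquad u=U\xi .$$

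Then

$$\tfrac{d}{dt}\,\xi^{\mathsf T}E\xi=\rho'^2|y|^2-|u|^2-\rho'^2|y-Y\xi|^2 .$$

Together with observability, this proves stability and $\|\tilde\delta\|\le\rho'$. The solutions $\xi=e^{\Lambda t}\xi_0$, $y=Y\xi$ give the interpolation conditions. $\square$

**Theorem 2.** *Under (A1) and (A2), each $\rho_k$ is attained by a rational $\delta\in\mathbb H$ whose blocks have order at most four and whose scalar blocks have the form (6).*

*Proof:* If $\rho_k=0$, take $\delta=0$. Otherwise, let $\delta_*$ attain $\rho_k$ and put $\delta_m:=(1-1/m)\delta_*$. Then $\Gamma_k(\delta_m)>0$ and $\Gamma_k(\delta_m)\to0$.

Choose a root $s_m$ of $\chi_{\delta_m}$ with real part $r_k(\delta_m)$. If $r_{k+1}(\delta_m)>0$, also choose a root $s_m'$ with that real part. For each chosen root take a nonzero null vector $x$ of $T_{\delta_m}$, real if the root is real.

Apply Lemma 1 to each block, using these roots, the corresponding components of $Cx$, and their conjugates. This gives $\tilde\delta_m$ of the required form with $\|\tilde\delta_m\|<\rho_k$.

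The chosen roots and null vectors persist along the segment from $\delta_m$ to $\tilde\delta_m$. The norm stays below $\rho_k$ on this segment, so the gap stays open. By (R), $s_m$ remains leading and $s_m'$ remains trailing. Hence

$$r_k(\tilde\delta_m)\le r_k(\delta_m),\qquad r_{k+1}(\tilde\delta_m)\ge r_{k+1}(\delta_m).$$

The second inequality is trivial when $s_m'$ was not chosen. It follows that $\Gamma_k(\tilde\delta_m)\to0$, so a subsequence converges to some $\delta\in\mathbb H_{\rho_k}$ with $\Gamma_k(\delta)=0$.

Both forms survive the limit. By Kronecker's theorem, a block is rational of order at most four exactly when the Hankel matrix of its nonconstant Taylor coefficients at $s=1$ has rank at most four. This is a closed condition. For (6), a locally uniform limit of Blaschke factors is a Blaschke factor or a unimodular constant. $\square$

For a SISO plant of any order, the search thus has at most four real parameters.

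**Corollary 1.** *For a SISO plant satisfying (A1) and having rational coefficients, $\rho_s$ is an algebraic number. It can be computed exactly in time polynomial in the bit length of the plant data.*

*Proof:* Fix $\deg p\in\{0,1,2,3\}$ in (6). With $d(s)=\det(sI-A)$, the characteristic polynomial is the monic polynomial

$$\Psi(s)=p(s)d(s)-b\,p(-s)d(s)G(s).$$

We have $\Gamma_k>0$ exactly when, for some $\sigma>0$, the polynomial $\Psi(s+\sigma)$ has $k$ ORHP roots and no imaginary roots. Such $\sigma$ form an open interval.

For fixed $b$ and $p$, the Hurwitz determinants of $\Psi(s+\sigma)$ are polynomials in $\sigma$ that are positive for large $\sigma$. We may therefore require all of them to be nonzero. In that case there are no imaginary roots, and their signs determine the number of ORHP roots by the Routh-Hurwitz theorem [17, Ch. XV].

The problem is now described by the signs of $O(n)$ polynomials in at most five variables. They have degree $O(n^2)$ and can be computed in polynomial time. For a fixed number of variables, a sign-invariant cylindrical algebraic decomposition is computable in polynomial time [18]. Order the variables with $b$ first and $\sigma$ last. The decomposition gives the set of $b$ for which some Hurwitz $p$ closes the $k$th gap, as finitely many points and intervals with algebraic endpoints. The least modulus in these sets, over the four degrees, is $\rho_k$ by Theorem 2. Apply Theorem 1. $\square$

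## V. Applications to Neuronal Dynamics

We first connect $\rho_s$ with the nonlinear system

$$\dot x=f(x)+Bu,\qquad y=h(x),\qquad u=\Delta y.\tag{7}$$

Here $f$ and $h$ are $C^1$, vanish at the origin, and have Jacobians $A$ and $C$ there. The perturbation is a linear state-space system with continuous coefficients whose zero-state map belongs to $\mathbb D$.

**Theorem 3.** *Suppose the linearization of (7) satisfies (A1) and (A2).*

*(i) For $0\le\rho<\rho_s$, there are $\nu,\varepsilon_0>0$ such that the following holds whenever $\|\Delta\|\le\rho$ and $\nu(\Delta)\le\nu$. For almost every joint initial state of the plant and the perturbation, the solution either escapes in finite time or satisfies $\limsup_{t\to\infty}|x(t)|\ge\varepsilon_0$.*

*(ii) For $\rho>\rho_s$ and every $\nu>0$, some $\Delta$ with $\|\Delta\|<\rho$ and $\nu(\Delta)\le\nu$ makes the origin locally exponentially stable.*

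*Proof:* Part (ii) follows from Theorem 1(ii) by linearization.

For (i), take $\nu$ from Theorem 1(i). Choose $\varepsilon_0$ so that the Jacobians are within $\nu$ of $A$ and $C$ on $|x|\le\varepsilon_0$. For an integer $m\ge0$, let $Z_m$ be the closed set of joint states at time $m$ whose solutions satisfy $|x(t)|\le\varepsilon_0$ for all $t\ge m$.

The perturbation started at time $m$ is $S_m^*\Delta S_m$, and it obeys the same norm and rate bounds as $\Delta$. Let $x_0$ be the initial state assigned to it by Theorem 1(i). Suppose two distinct points of $Z_m$ differ by a multiple of $(x_0,0)$. By the integral mean value formula, the difference of their plant trajectories is a bounded solution of (1) with $A(t)$ and $C(t)$ within $\nu$ of $A$ and $C$. This contradicts the choice of $x_0$.

Thus $Z_m$ meets each line in that direction at most once, and it is null by Fubini's theorem. The flow from time $0$ to time $m$ is a diffeomorphism between open sets, so the preimage of $Z_m$ is null. Take the union over $m$. $\square$

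The amplitude $\varepsilon_0$ is independent of the order of the perturbation. The theorem does not assert that the sustained motion is periodic.

Now consider the FitzHugh-Nagumo model used in [1]:

$$c\dot v=v-v^3/3+i-w-u,\qquad \tau\dot w=v+\alpha-\beta w,\qquad u=\Delta(w-\bar w).$$

Here $c,\tau>0$ and $0<\beta<1$, and $(\bar v,\bar w)$ is the nominal equilibrium. The perturbation acts on the deviation, so we do not treat the displacement of the equilibrium studied in [1]. With $\gamma:=1-\bar v^2$,

$$G(s)=\frac{-1}{d_2s^2-d_1s+d_0},\qquad d_2=c\tau,\quad d_1=\tau\gamma-\beta c,\quad d_0=1-\beta\gamma>0 .$$

Assumption (A1) holds exactly when $d_1>0$. For all such parameters,

$$\rho_s=\begin{cases}\dfrac{d_1}{2d_2}\sqrt{4d_0d_2-d_1^2}, & d_1^2<2d_0d_2,\\[2mm] d_0, & 2d_0d_2\le d_1^2\le8d_0d_2,\\[1mm] \dfrac{d_1^2}{4d_2}-d_0, & d_1^2>8d_0d_2 .\end{cases}\tag{8}$$

In the first case, $\rho_*=\varrho_p$ by [1, Thm. 1(ii)], and (5) applies. In the other cases $\varrho_p=d_0$. The constant $\delta=-d_0$ closes the second gap, so $\rho_2=d_0$.

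If $d_1^2\le4d_0d_2$, then $\rho_1=0$. Otherwise, the constant $\delta=d_1^2/(4d_2)-d_0$ merges the two real poles. Bound (4) with $\sigma=d_1/(2d_2)$ shows that this value is $\rho_1$. Taking the maximum proves (8).

For $c=1$, $\tau=10$, $\alpha=0.7$, $\beta=0.8$, and $i=0.4$, formula (8) gives $0.283$, the fixed-equilibrium value in [1]. For $i=0.875$, which lies outside the scope of the theorem in [1], we have $\bar v=0$ and $\rho_s=1.916$. The small-gain bound there is only $0.2$.

## VI. Conclusion

Under (A1) and (A2), we have determined the robust instability radius against arbitrarily slow variation. It is the least norm bound within which every gap among the unstable poles can be closed, each by its own LTI perturbation of low order. The result covers multivariable plants and strongly connected networks, and gives a polynomial-time computation for SISO plants with rational coefficients. For exactly time-invariant perturbations it gives a lower bound, which can be strict. We have not determined the radius at a prescribed positive rate of variation.

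## Appendix

### A. Proof of Theorem 1(i)

We first show that a solution on the whole time axis cannot have a growth rate that lies inside a gap.

**Lemma 2.** *Let $\delta\in\mathbb H$ and $\sigma>0$, and suppose $\chi_\delta$ has no root on $\Re s=\sigma$. If $\dot x=Ax+B\delta Cx$ on $\mathbb R$ and $|x(t)|\le e^{\sigma t}$ for all $t$, then $x=0$.*

*Proof:* Split $x=x_-+x_+$ at $t=0$. The Laplace transforms $X_+$ and $X_-$ are analytic on $\Re s>\sigma$ and $\Re s<\sigma$, respectively, and are bounded by $1/|\Re s-\sigma|$.

Let $H$ be the transform of the restriction of $\delta Cx_-$ to $t>0$. Since $x_-\in L_2$, the function $H$ is analytic in the ORHP and bounded on $\Re s\ge\sigma/2$. Transforming the equation on each half axis gives

$$T_\delta X_+=x(0)+BH\quad(\Re s>\sigma),\qquad -T_\delta X_-=x(0)+BH\quad(0<\Re s<\sigma).$$

The inverse $T_\delta^{-1}$ is analytic and bounded on a strip around $\Re s=\sigma$. Thus $X_+$ and $-X_-$ extend to one bounded entire function, which tends to zero as $\Re s\to\infty$. It vanishes by Liouville's theorem. $\square$

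**A moving exponential weight.** Choose $k$ with $\rho<\rho_k$. On $\mathbb H_\rho$, define

$$\sigma(\delta):=\tfrac12\big(r_k(\delta)+r_{k+1}(\delta)\big).$$

This function is continuous and takes values in some interval $[\sigma_0,\sigma_1]\subset(0,\infty)$. The function $\chi_\delta$ has no root on $\Re s=\sigma(\delta)$, and it has a root to the right of that line.

The set $\mathbb K:=\{\Delta\in\mathbb D:\|\Delta\|\le\rho\}$ is compact and metrizable in the weak operator topology. Its time-invariant members form the closed subset $\mathbb H_\rho$. On this subset, weak convergence implies locally uniform convergence, by testing on decaying exponentials and applying Vitali's theorem. By Tietze's theorem, $\sigma$ extends to a continuous map $\mathbb K\to[\sigma_0,\sigma_1]$.

Write $\Delta^t:=S_t^*\Delta S_t\in\mathbb K$. Causality gives $\Delta S_t=S_t\Delta^t$, and hence

$$\|\Delta^{t}-\Delta^{t'}\|\le\nu(\Delta)|t-t'|.\tag{9}$$

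Suppose (i) fails with this $\sigma_0$ for a sequence $\nu_m\to0$, and let $\Delta_m$ be the corresponding perturbations. Pass to a subsequence converging weakly to $\delta_0$. The limit commutes with all delays, so $\delta_0\in\mathbb H_\rho$. Choose a coordinate vector $x_0$ such that $T_{\delta_0}(s)^{-1}x_0$ has a pole to the right of $\sigma(\delta_0)$.

By supposition, there are solutions $x_m$ starting at $x_0$, with plant matrices $A_m(t),C_m(t)$ within $\nu_m$ of $A,C$, such that $e^{-\sigma_0t}x_m(t)\to0$. Define

$$W_m(t):=\exp\int_0^t\sigma(\Delta_m^\tau)\,d\tau .$$

The ratio $|x_m|/W_m$ tends to zero, so it attains its maximum at some time $t_m$. After passing to a subsequence, there are two cases.

**Case 1: $t_m$ is bounded.** Gronwall's inequality bounds $|x_m(t_m)|$, so $|x_m|\le KW_m$ with $K$ independent of $m$. The derivatives are bounded in $L_2$ on bounded intervals. By the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to some $x$.

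Weak convergence of $\Delta_m$ shows that $x$ solves (1) with perturbation $\delta_0$ and initial state $x_0$. By (9), $W_m(t)\to e^{\sigma(\delta_0)t}$, so $|x(t)|\le Ke^{\sigma(\delta_0)t}$. Its Laplace transform $T_{\delta_0}^{-1}x_0$ is therefore analytic to the right of $\sigma(\delta_0)$, a contradiction.

**Case 2: $t_m\to\infty$.** We may assume that $\Delta_m^{t_m}$ converges weakly to some $\delta$. By (9), $\delta\in\mathbb H_\rho$ and $\Delta_m^{t_m+t}\to\delta$ for every $t\in\mathbb R$. Put

$$\tilde x_m(t):=x_m(t_m+t)/|x_m(t_m)|,$$

extended by zero for $t<-t_m$. Maximality gives

$$|\tilde x_m(t)|\le W_m(t_m+t)/W_m(t_m)\qquad(t\ge-t_m).$$

The right side is at most $e^{\sigma_0t}$ for $t\le0$ and at most $e^{\sigma_1t}$ for $t\ge0$. It converges to $e^{\sigma(\delta)t}$.

The inputs to the perturbations are thus bounded in $L_2(-\infty,T]$ for each $T$, and so are their outputs. As in Case 1, a subsequence converges locally uniformly to some $x$, now with $|x(0)|=1$ and $|x(t)|\le e^{\sigma(\delta)t}$.

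To identify the limiting equation, split the input to the perturbation at time $-L$. The earlier part has norm $O(e^{-\sigma_0L})$, uniformly in $m$. The later part converges in $L_2[-L,T]$ and is acted on by a translate of $\Delta_m^{t_m-L}$, which converges weakly to $\delta$. Letting $m\to\infty$ and then $L\to\infty$ gives $\dot x=Ax+B\delta Cx$ on $\mathbb R$. This contradicts Lemma 2. $\square$

### B. Proof of Theorem 1(ii)

Fix $\rho>\varrho_g$. We build one family of perturbations that closes all the gaps. We then steer a single initial state to zero, and finally combine such maneuvers into a periodic perturbation.

**Step 1: The family.**

**Lemma 3.** *For each $k\le n_u$, there is a rational $\delta_k\in\mathbb H$ with $\|\delta_k\|<\rho$ for which one of the following holds: the $k$th and $(k+1)$st closed-loop poles, in decreasing order of real part, have the same nonnegative real part; or fewer than $k$ poles lie in the closed right half plane.*

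*Proof:* Take the rational minimizer $\delta$ of Theorem 2. It has the required property unless exactly $k$ poles lie in the closed right half plane and one of them, $s_0$, is imaginary. In that case we move $s_0$ to the left.

For block-diagonal matrices $M$, put $F(s,M):=\det(sI-A-BMC)$. The polynomial $F(s_0,\cdot)$ vanishes at $\delta(s_0)$, but not at $0$ by (A1). We claim that there are $M_\epsilon\to\delta(s_0)$ as $\epsilon\downarrow0$ such that $F(s_0-\epsilon,M_\epsilon)=0$, with $M_\epsilon$ real if $s_0=0$.

If $s_0\ne0$, apply Hurwitz's theorem on the complex line through $0$ and $\delta(s_0)$. If $s_0=0$, the real polynomial $F(0,\cdot)$ is affine in each entry and hence harmonic. Being nonconstant, it changes sign in every neighborhood of $\delta(0)$. The intermediate value theorem proves the claim.

Add a term $E_0+E_1/(s+1)$ to $\delta$ so that the sum takes the value $M_\epsilon$ at $s_0-\epsilon$. The real block-diagonal matrices $E_0,E_1$ can be chosen to tend to zero with $\epsilon$. For small $\epsilon$, the norm stays below $\rho$, the OLHP poles stay in the OLHP, and the added poles are near $-1$. At least one of the other $k$ poles has entered the OLHP. $\square$

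Take stable block-diagonal realizations $(A_k,B_k,C_k,D_k)$ of the $\delta_k$. Let $\Theta$ be the closed unit ball of $\mathbb R^{n_u}$, with coordinate vectors $e_k$. For $\theta(t)\in\Theta$, consider

$$\dot\xi_k=A_k\xi_k+\theta_kB_ky+w_k,\qquad u=\sum_k\theta_k(C_k\xi_k+\theta_kD_ky)+w_0 .\tag{10}$$

With $w=0$, this is the operator $\sum_k\theta_k\delta_k\theta_k$. It is the product of a row contraction, $\mathrm{diag}(\delta_k)$, and a column contraction. Its norm is therefore at most $\max_k\|\delta_k\|<\rho$, for every function $\theta(t)$.

Put $z:=(x,\xi_1,\dots,\xi_{n_u})\in\mathbb R^N$. Let $v_i$ collect the components of $(w_0,\dots,w_{n_u})$ in channel $i$, and let $\eta_i$ collect those of $(y,\xi_1,\dots,\xi_{n_u})$. Then

$$\dot z=\mathcal A(\theta)z+\sum_i\mathcal B_iv_i,\qquad \eta_i=\mathcal C_iz .\tag{11}$$

At $\theta=0$, this system is controllable, observable, and strongly connected in the sense of (A2). Any other constant $\theta$ amounts to block-diagonal static output feedback. Such feedback preserves controllability and observability. It also preserves block triangularity of the transfer matrix and can be undone, so it preserves strong connectivity.

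**Step 2: Small corrections within the block structure.** Attach to each channel a scalar *cell*

$$\dot\zeta_i=-\mu\zeta_i+b_i(t)^{\mathsf T}\eta_i,\qquad v_i=c_i(t)\zeta_i,\tag{12}$$

where $\mu>0$. Write $\|v\|_{C^1}:=\sup_t(|v|+|\dot v|)$. A smooth schedule $(\theta,b,c)$ on an interval is *$\varepsilon$-slow* if

$$|\dot\theta|\le\varepsilon,\qquad \|b_i\|_{C^1}\le\varepsilon,\qquad \|c_i\|_{C^1}\le\varepsilon,$$

and $\dot\theta,b,c$ vanish near the endpoints. Such schedules can be concatenated when the values of $\theta$ match.

**Lemma 4.** *For $\mu,\varepsilon>0$, there is $\kappa>0$ with the following property. Suppose $\theta,\theta'\in\Theta$, $z\ne0$, and*

$$|\theta'-\theta|\le\kappa,\qquad |z'-e^{\mathcal A(\theta)}z|\le\kappa|z| .$$

*For any nonnegative initial cell values, some $\varepsilon$-slow schedule on $[0,1]$ takes $(\theta,z)$ to $(\theta',z')$ and leaves every cell positive.*

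*Proof:* By linearity, take $|z|=1$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_{q+1}$. Fix smooth functions $\varphi_\ell\ge0$, each positive exactly on an open interval whose closure lies in the interior of $I_\ell$. Put

$$[\eta]_\ell^2:=\int\varphi_\ell|\eta|^2\,dt .$$

Keep $\theta$ constant on $I_1,\dots,I_q$. We plan the trajectory $(z,v)$ and then read off gains that produce it. All constants below are uniform in $\theta$, $z$, and the initial cell values.

*Charging a cell.* On $I_1,\dots,I_q$, the planned outputs will have a uniform $C^1$ bound. Hence $b_i=\beta\varphi_\ell\eta_i$ satisfies $\|b_i\|_{C^1}\le\varepsilon$ for a fixed small $\beta>0$. If $[\eta_i]_\ell\ge a>0$, this gain gives

$$\zeta_i\ge\beta e^{-\mu}a^2$$

on the part of $[0,1]$ after $I_\ell$. There $\dot\zeta_i=-\mu\zeta_i$. Any smooth input $v_i$ supported there is produced by $c_i=v_i/\zeta_i$, with

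$$\|c_i\|_{C^1}\le(1+\mu)\|v_i\|_{C^1}/\min\zeta_i .\tag{13}$$

By observability and compactness, there is $a_0>0$ such that the free response has $[\eta_i]_1\ge a_0$ in some channel $i$. Charge that cell on $I_1$.

*Charging the other cells.* Let $p_\theta$ be the characteristic polynomial of $\mathcal A(\theta)$. A *probe* is the signal $p_\theta(d/dt)\varphi_\ell$ applied to one input coordinate. If $\mathbf b$ is the corresponding input column, its state response is

$$\mathrm{adj}\big((d/dt)I-\mathcal A(\theta)\big)\,\mathbf b\,\varphi_\ell .$$

This response vanishes outside the support of $\varphi_\ell$. Its output in channel $i$ is nonzero whenever the corresponding transfer function is nonzero, as the Fourier transform shows.

Let $J$ be a nonempty proper set of channels. By strong connectivity, some probe in a channel of $J$ produces $[\eta_i]_\ell\ge a_1$ in a channel $i\notin J$. By compactness, $a_1>0$ can be chosen independently of $\theta$, $J$, and $\ell$.

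For $\ell=2,\dots,q$, let $J$ be the set of channels already charged. Apply such a probe on $I_\ell$ with amplitude $\pm\kappa_\ell$, where $\kappa_\ell\in(0,1]$ is a constant small enough that (13) is at most $\varepsilon$. By the parallelogram law, one of the two signs makes the total output satisfy $[\eta_i]_\ell\ge\kappa_\ell a_1$. Use that sign and charge cell $i$.

At the end of $I_q$, the state $z$ is on its free trajectory, and every cell exceeds a uniform positive constant.

*Making the correction.* On $I_{q+1}$, move $\theta$ smoothly along the segment to $\theta'$ at speed $O(\kappa)$. With $v=0$, the final state would miss $z'$ by $O(\kappa)$. For small $\kappa$, the controllability Gramian weighted by $\varphi_{q+1}$ is uniformly positive definite. The associated Gramian control removes the error exactly and has $\|v\|_{C^1}=O(\kappa)$. By (13), the schedule is $\varepsilon$-slow if $\kappa$ is small enough. $\square$

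**Step 3: Steering one state to zero.**

**Lemma 5.** *There is $\mu>0$ with the following property. For every $\varepsilon>0$ and $z_0\ne0$, some $\varepsilon$-slow schedule starts and ends at $\theta=0$ and takes $(z,\zeta)=(z_0,0)$ to a state with $z=0$.*

*Proof:* On the compact space $\Theta\times\mathbb{RP}^{N-1}$, consider the map

$$\Phi(\theta,[z]):=(\theta,[e^{\mathcal A(\theta)}z]).$$

Write $P\rightsquigarrow P'$ if, for every $\kappa>0$, there is a chain $P=P_0,\dots,P_L=P'$ with $L\ge1$ and $\mathrm{dist}(\Phi(P_l),P_{l+1})<\kappa$. This relation is transitive. A point with $P\rightsquigarrow P$ is called chain recurrent.

Any two points of a connected set of chain recurrent points are related. Indeed, for each fixed $\kappa$, mutual reachability by such chains is an equivalence relation on the set, and its classes are relatively open.

Let $\lambda_1(\theta)\ge\dots\ge\lambda_N(\theta)$ be the real parts of the eigenvalues of $\mathcal A(\theta)$. Let $V_k(\theta)$ be the sum of all real generalized eigenspaces with real part $\lambda_k(\theta)$, and put

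$$R_k:=\{(\theta,[z]):0\ne z\in V_k(\theta)\}.$$

Continuity of spectral projections shows that $R_k$ is closed. It is compact and has connected fibers over the connected set $\Theta$, so it is connected.

Every point of $R_k$ is chain recurrent. To see this, write $\mathcal A(\theta)=\lambda_kI+S+Q$ on $V_k(\theta)$, where $S$ is semisimple with imaginary spectrum, $Q$ is nilpotent, and $SQ=QS$. On the projective space of $\ker Q$, the map $\Phi$ is an isometry for a suitable metric. All points of this compact connected set are therefore recurrent, and hence related. Every other orbit in the fiber approaches this set in both time directions, which proves the claim.

Thus any two points of $R_k$ are related. Moreover, every forward orbit accumulates on some $R_k$, because its component with the largest growth rate dominates.

For $k\le n_u$, Lemma 3 shows that either $R_k$ meets $R_{k+1}$ over $\theta=e_k$, or $\lambda_k(e_k)<0$. For $k>n_u$, we have $\lambda_k(0)<0$. Choose $\mu>0$ so that all the negative numbers in this finite list are below $-\mu$. Passing from $R_k$ to $R_{k+1}$ as often as needed, we obtain

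$$(0,[z_0])\rightsquigarrow(\theta_*,[z_*]),\qquad e^{\mu t}e^{\mathcal A(\theta_*)t}z_*\to0\quad(t\to\infty).$$

By Lemma 4, a chain with sufficiently small errors is followed exactly by an $\varepsilon$-slow schedule. At its end, all cells are positive.

Now hold $\theta=\theta_*$ and $b=c=0$. Then $|z|/\zeta_i\to0$ for every $i$. A smooth, compactly supported Gramian control with $C^1$ norm $O(|z|)$ brings $z$ to zero in unit time. After a long enough wait, (13) realizes this control with $\|c_i\|_{C^1}\le\varepsilon$. Finally, return $\theta$ slowly to $0$ with $b=c=0$. $\square$

**Step 4: Stabilizing all states.** Use $N$ separate banks of $q$ cells and run $N$ successive stages. In stage $\ell$, only bank $\ell$ has nonzero gains. If all cells start at zero, then bank $\ell$ is still zero when its stage begins. That stage therefore acts on $z$ by a linear map $M_\ell$.

By Lemma 5, we can choose $M_\ell$ to annihilate a nonzero vector in the range of $M_{\ell-1}\cdots M_1$, unless this range is already zero. The rank drops at each such stage, so $M_N\cdots M_1=0$. In the coordinates $(z,\zeta)$, the transition matrix over all stages has the form

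$$\begin{bmatrix}0&M_{12}\\ M_{21}&M_{22}\end{bmatrix}.$$

Append a rest phase with $\theta=0$ and $b=c=0$. Put $\alpha:=\|\mathcal A(0)\|$ and fix $\bar\mu>\max(\alpha,\mu)$. Raise the decay rate of all cells smoothly from $\mu$ to $\bar\mu$ at speed at most $\varepsilon$, hold it for a time $T$, and lower it in the same way. Repeat the whole schedule periodically.

As $T\to\infty$, the monodromy matrix has the form

$$\begin{bmatrix}0&O(e^{\alpha T})\\ O(e^{-\bar\mu T})&O(e^{-\bar\mu T})\end{bmatrix}.$$

After conjugation by $\mathrm{diag}(I,e^{(\alpha+\bar\mu)T/2}I)$, every block tends to zero. The closed loop is thus exponentially stable for large $T$.

**Step 5: Norm and rate.** The perturbation $\Delta$ consists of (10) and the cells, so it is block diagonal. Its order is $N-n+qN$, which is independent of $\varepsilon$. For $\varepsilon\le1$, its coefficients are uniformly bounded and have derivatives $O(\varepsilon)$.

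With $b=c=0$, its state matrix is $\mathrm{diag}(A_1,\dots,A_{n_u},-\mu(t)I)$, where $\mu(t)\in[\mu,\bar\mu]$. These matrices have a common strict quadratic Lyapunov function. The gains $b,c$ change the coefficients by $O(\varepsilon)$, so the same function works for small $\varepsilon$. Hence $\Delta$ and all its frozen versions are uniformly exponentially stable.

Among systems with these uniform bounds, the input-output operator depends Lipschitz continuously on the coefficients in the supremum norm, by variation of constants. Step 1 therefore gives

$$\|\Delta\|\le\max_k\|\delta_k\|+O(\varepsilon),$$

and the same bound holds for each frozen system. The operator $\Delta^\tau$ is obtained by shifting the coefficients by $\tau$, so

$$\|S_\tau\Delta-\Delta S_\tau\|=\|\Delta-\Delta^\tau\|=O(\varepsilon\tau).$$

The implied constants do not depend on the length of the schedule. Taking $\varepsilon$ small enough completes the proof. $\square$
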